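# The Sharp Conditioning Exponent of Temporal Persistence on Spheres of Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a formation can stay hidden from persistence during a short observation window? For consensus dynamics on the two-sphere, Bailey showed that two zero-dimensional persistence diagrams taken a time $h$ apart determine a generic formation locally, with inverse Lipschitz constant $\Theta(1/h)$. We find the best possible rate for $n\ge9$ points on $\mathbb S^d$, for every $2\le d\le n-1$. It is $\Theta(h^{-\nu})$, where $\nu$ is given by an exact formula in $n$, $d$, and the minimum spanning tree. The lower bound holds even when the diagram is observed throughout the window, and $\nu+1$ snapshots attain it. The exponent always lies between $(\sqrt d-1)^2$ and $d-1$, and it can be almost twice the value suggested by counting dimensions. For $d=n-1$ that count suggests $n/2$, whereas $\nu=n-2\sqrt n+O(1)$ for a path and $\nu=n-\sqrt{2n}+O(1)$ for a star. The proof identifies the hidden deformations with the quadrics that contain a tree of lines and a linear space.

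## 1 Introduction

A zero-dimensional persistence diagram of $n$ points retains only the $n-1$ edge lengths of a minimum spanning tree (MST). If the points move by a known law, these lengths respond to the rest of the configuration, so later diagrams carry geometric information that the first one lacks.

Bailey [1] made this precise for homogeneous complete consensus on $\mathbb S^2$. For every tree, the edge lengths and their first time derivatives determine a generic formation locally. Two close snapshots therefore suffice, and their sensitivity to error is inversely proportional to the delay. The same flow is defined on every sphere. We ask how many derivatives are needed in general, whether the answer remains independent of the tree, and whether denser sampling can improve the conditioning.

### 1.1 The information deficit in a short window

Modulo rotations and relabelings, formations of $n\ge d+1$ points on $\mathbb S^d$ have dimension

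$$N=nd-\binom{d+1}{2}.$$

Each time derivative of the diagram supplies $n-1$ numbers. One therefore needs derivatives up to order at least

$$\nu_{\rm count}=\left\lceil \frac{N}{n-1}\right\rceil-1 .$$

On $\mathbb S^2$ this count gives the right answer. In general it fails for two reasons. First, successive derivatives reveal the action of a Gram-matrix perturbation on a growing subspace. That perturbation is symmetric, so the number of redundant measurements grows quadratically with the order. Second, edges at a vertex of high degree create further redundancy. We show that for $n\ge9$ these two effects account for the whole deficit.

### 1.2 The model and the main results

The points $p_0,\dots,p_{n-1}\in\mathbb S^d\subset\mathbb R^{d+1}$ evolve by

$$\dot p_i=S-s_ip_i,\qquad S=\sum_kp_k,\qquad s_i=p_i\cdot S. \tag{1}$$

Throughout, $n\ge9$ and $2\le d\le n-1$. The flow preserves the linear span of the points, so larger $d$ gives no new formations.

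Put $\kappa=n-d-1$. For integers $x,y\ge0$ define

$$F(x)=\kappa x+\binom{x+1}{2},\qquad g(y)=\max\{x\ge0:F(x)\le y\},$$

and set $F(x)=0$ for $x<0$. Given a spanning tree $T$ and a vertex set $A$, let $\omega(A)$ be the number of vertices plus the number of edges of the forest $T-A$. The exponent is

$$\boxed{\ \nu(T)=d+1-\min_{A}\bigl\{|A|+g(\omega(A))\bigr\}.\ } \tag{2}$$

The results fall into three parts.

1. **Exact rank for every tree.** Theorem 3.1 shows that, at a generic formation, the tree lengths and their first $m$ derivatives have full rank $N$ if and only if $m\ge\nu(T)$. It also gives the exact nullity for every $m\ge3$.

2. **A lower bound for every sampling schedule.** Theorem 4.1 constructs an arc of formations through each generic formation, independent of $h$, whose diagrams agree to within $O(h^{\nu})$ on all of $[0,h]$. No schedule in that window has inverse Lipschitz constant of smaller order than $h^{-\nu}$, and $\nu+1$ equally spaced snapshots attain this order. On a nonempty open set of formations, the lower bound persists when all homological degrees are observed.

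3. **Explicit exponents.** Corollary 5.1 shows that paths minimize $\nu$, stars maximize it, and $(\sqrt d-1)^2\le\nu\le d-1$. All trees have $\nu=d-1$ exactly when $n\ge3d-3$. In particular, $d$ snapshots always suffice for generic local recovery, and the rate $1/h$ occurs only for $d=2$.

### 1.3 Relation to prior work

The closest work is [1], which treats $d=2$. We use its rank theorem for that case, and we follow its passage from a witness to a generic rank and from a rank to a finite-difference estimate. Appendix A adapts its pole–equator argument to $\mathbb S^3$.

Beers, Harrington, Leygonie, Lim, and Theran [2] relate static identifiability from persistence to rigidity, using unlabeled global rigidity [3]. Pineda Montoya and coauthors [4] characterize when persistence time series determine a signal under a linear heat flow on a graph. Neither setting covers the moving point clouds considered here. The use of Lie derivatives to test observability is classical [5].

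The flow (1) acts by Möbius transformations. This goes back to Watanabe and Strogatz on the circle [6]; see [7] for spheres. The factorization (5) below is a form of that known fact.

Counting hypersurfaces through general unions of linear spaces is a classical problem. See Hartshorne and Hirschowitz [8] for lines, and Carlini, Catalisano, and Geramita [9] for quadrics. Our count can also be read as a rank in the symmetric tensor matroid of a looped graph, which is dual to symmetric matrix completion [10]. The cones in its lower bound correspond, in the loopless setting, to the flats described by Jackson and Tanigawa [11, Lemma 2.5(b)]. Its upper bound uses the standard method of incidence varieties. The contribution here is the reduction of the dynamical problem to this count, its evaluation for all trees, and the proof that the flow attains the generic value.

### 1.4 Scope and organization

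All recovery statements are local, and their constants depend on the reference formation. Section 2 fixes the geometry and the observation. Section 3 proves the rank theorem, Section 4 derives the conditioning bounds, and Section 5 evaluates the exponent. Section 6 discusses limitations. Appendix A supplies the witness for $d=3$.

## 2 Formation geometry and persistence jets

### 2.1 The quotient and its tangent space

Let $\mathcal C=(\mathbb S^d)^n$. Write $P$ for the $n\times(d+1)$ matrix with rows $p_i$, and $G=PP^{\mathsf T}=(q_{ik})$ for the Gram matrix. The formation metric is

$$d_{\rm form}([p],[p'])=\min_{R\in \mathrm{SO}(d+1),\ \pi\in\mathfrak S_n}\ \max_i\, d_{\mathbb S^d}(Rp_i,p'_{\pi(i)}).$$

Call $p$ *spanning* if $\operatorname{rank}P=d+1$. Call it *regular* if, in addition, the numbers $q_{ik}$ with $i<k$ are distinct and lie in $(-1,1)$. A regular configuration has trivial stabilizer, so near it the quotient is a manifold of dimension $N$. The formation metric is within a factor $\sqrt n$ of the Riemannian quotient distance. It is therefore bi-Lipschitz equivalent to the Euclidean distance in a small chart.

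For subspaces $U,W\subseteq\mathbb R^n$, put

$$U\odot W=\operatorname{span}\{uw^{\mathsf T}+wu^{\mathsf T}:u\in U,\ w\in W\}.$$

A velocity matrix $X$ changes $G$ by $E=PX^{\mathsf T}+XP^{\mathsf T}$. It is tangent to $\mathcal C$ exactly when $E$ has zero diagonal. At a spanning configuration, $E=0$ exactly when $X$ is an infinitesimal rotation. We thus identify the tangent space modulo rotations with

$$\mathcal T_p=\{E\in(\operatorname{col}P)\odot\mathbb R^n:\ E_{ii}=0\text{ for all }i\}.$$

### 2.2 Diagrams near a regular formation

Let $D_0(p)$ be the zero-dimensional Vietoris–Rips diagram for the geodesic distance, with each edge entering at half its length. Its sorted finite deaths form a vector $H(p)\in\mathbb R^{n-1}$. The entries are $\frac12\arccos q_{ik}$, taken over the edges of an MST.

Near a regular configuration the MST and the order of its edges are constant, so $H$ is smooth. In a sufficiently small neighborhood the bottleneck distance is

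$$d_B(D_0(u),D_0(v))=\|H(u)-H(v)\|_\infty . \tag{3}$$

Indeed, the deaths there are bounded away from zero, so a match to the diagonal costs more than the sorted matching. Among matchings that avoid the diagonal, the sorted one is optimal.

### 2.3 The dynamics and the tree jets

Let $f$ be the vector field (1) and $\varphi_t$ its flow. Products and powers of vectors in $\mathbb R^n$ are taken entrywise, and $\mathbf 1$ is the all-ones vector. Put $M=\mathbf 1\mathbf 1^{\mathsf T}-G$. Along a trajectory,

$$\dot M_{ik}=-M_{ik}(s_i+s_k),\qquad s=G\mathbf 1=n\mathbf 1-M\mathbf 1,\qquad \dot S=(nI-P^{\mathsf T}P)S. \tag{4}$$

Define $\lambda_i(t)=\exp\bigl(-\int_0^ts_i\bigr)$. Then

$$M_{ik}(t)=\lambda_i(t)\lambda_k(t)M_{ik}(0),\qquad \dot\lambda=-n\lambda+\lambda^2\,\bigl(M(0)\lambda\bigr),\qquad\lambda(0)=\mathbf 1. \tag{5}$$

For a labeled spanning tree $T$, write $ik\in T$ when $\{i,k\}$ is an edge. The *tree jet* of order $m$ is

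$$J_{T,m}=\bigl(L_f^{\,l}q_{ik}\bigr)_{ik\in T,\ 0\le l\le m},$$

where $L_f$ is the Lie derivative. By (4) it is a polynomial function of $G$. Let $\mathcal K_m=\mathcal K_m(p,T)$ be the kernel of its differential on $\mathcal T_p$. These kernels decrease as $m$ grows.

We write $\delta$ for the first variation of a quantity along the trajectory when the initial Gram matrix varies in the direction $E$. If $p$ has no collisions, taking logarithms in (5) gives

$$E\in\mathcal K_m\iff E_{ik}=0\ \text{ and }\ \delta s_i+\delta s_k=O(t^m)\quad\text{for all }ik\in T. \tag{6}$$

A polynomial that is not identically zero on the connected analytic manifold $\mathcal C$ is nonzero on an open dense set of full measure. This applies to the minors of $DJ_{T,m}$ composed with the tangent projections $I-p_ip_i^{\mathsf T}$. We call $p$ *generic* if:

- it is regular;
- every $DJ_{T,m}$ with $m\le d-1$ has its maximal rank at $p$;
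- the finitely many polynomials of Lemma 3.2 are nonzero at $p$.

Generic configurations form an open dense set of full measure. For each $T$ and $m\le d-1$, the dimension of $\mathcal K_m(p,T)$ is constant on this set.

## 3 The structural theorem in every dimension

For an integer $j\le n$, put

$$\Lambda_j(T)=\max_A\bigl\{F(j-|A|)-\omega(A)\bigr\}.$$

Taking $A$ to be the full vertex set shows that $\Lambda_j(T)\ge0$. By the definition of $g$,

$$\Lambda_{d+1-m}(T)=0\iff m\ge\nu(T). \tag{7}$$

**Theorem 3.1 (Generic nullity for all trees).** *Let $n\ge9$ and $2\le d\le n-1$. For every generic $p$ and every labeled spanning tree $T$,*

$$\dim\mathcal K_m(p,T)=\Lambda_{d+1-m}(T)\qquad(3\le m\le d-1). \tag{8}$$

*Moreover, $1\le\nu(T)\le d-1$, and for every $m\ge0$ one has $\mathcal K_m(p,T)=0$ if and only if $m\ge\nu(T)$.*

The proof has four steps. We replace the edge conditions in (6) by vertex conditions, rewrite their solutions as quadrics, count those quadrics in general position, and show that the flow attains this count.

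### 3.1 Removing the alternating ambiguity

Sums along the edges of a tree determine a vertex function only up to an alternating vector. Two identities of the flow remove this ambiguity once three derivatives are known.

**Lemma 3.2.** *For each $T$ there is a polynomial, not identically zero on $\mathcal C$, with the following property. If it is nonzero at a regular $p$ and $m\ge3$, then every $E\in\mathcal K_m(p,T)$ satisfies $\delta s=O(t^m)$.*

*Proof.* Set

$$\tau=\frac{1-e^{-2nt}}{2n},\qquad \widehat M=e^{2nt}M(t),\qquad a=\widehat M\mathbf 1=e^{2nt}(n\mathbf 1-s).$$

With primes denoting $d/d\tau$, equation (4) becomes $\widehat M_{ik}'=\widehat M_{ik}(a_i+a_k)$. Differentiating $\widehat M\mathbf 1=a$ once, and then again, gives

$$\widehat Ma=a'-a^2,\qquad \widehat M(a'+a^2)=a''-3aa'+a^3 .$$

Apply the symmetry of $\widehat M$ to the pairs of vectors $(\mathbf 1,a)$ and $(a,a'+a^2)$. On every trajectory we obtain

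$$\sum_i(a_i'-2a_i^2)=0,\qquad \sum_i\bigl(a_ia_i''-3a_i^2a_i'+2a_i^4-(a_i')^2\bigr)=0. \tag{9}$$

Let $\sigma\in\{\pm1\}^n$ take opposite values at the ends of each tree edge. Choose its overall sign so that $b=\sum_i\sigma_i$ satisfies $-(n-2)\le b\le0$. Put $\alpha(\tau)=\sigma\cdot a$.

If $E\in\mathcal K_m$, then (6) gives $\delta a=\gamma(\tau)\sigma+O(\tau^m)$ for a scalar polynomial $\gamma$. We must show that $\gamma=O(\tau^m)$. The first variations of (9) are

$$b\gamma'-4\alpha\gamma=O(\tau^{m-1}), \tag{10}$$

$$\alpha\gamma''-\bigl(3\,\sigma\cdot a^2+2\alpha'\bigr)\gamma'+\sigma\cdot(a''-6aa'+8a^3)\,\gamma=O(\tau^{m-2}). \tag{11}$$

Suppose first that $b=0$ and $\alpha(0)\ne0$. Equation (10) gives $\gamma=O(\tau^{m-1})$, and then (11) gives $\gamma''=O(\tau^{m-2})$. Since $m\ge3$, the coefficient of $\tau^{m-1}$ in $\gamma$ also vanishes.

Suppose next that $b<0$. Since $m\ge3$, equation (10) gives, at $\tau=0$,

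$$\gamma'=\frac{4\alpha}{b}\gamma,\qquad\gamma''=\Bigl(\frac{4\alpha'}b+\frac{16\alpha^2}{b^2}\Bigr)\gamma .$$

Substitution in (11) yields $\Xi\,\gamma(0)=0$, where

$$\Xi=\Bigl[\sigma\cdot(a''-6aa'+8a^3)-\frac{4\alpha}{b}\bigl(3\,\sigma\cdot a^2+\alpha'\bigr)+\frac{16\alpha^3}{b^2}\Bigr]_{\tau=0}.$$

If $\Xi\ne0$, then $\gamma(0)=0$, and (10) gives $\gamma=O(\tau^m)$ one coefficient at a time.

The required polynomial is therefore $\alpha(0)$ when $b=0$, and $\Xi$ when $b<0$. To see that it is not identically zero, we may evaluate it at any configuration, including one with collisions. Put one vertex $v$ with $\sigma_v=1$ at a unit vector, and all the others at a common unit vector orthogonal to it. For $k\ne v$ we then have

$$\widehat M_{vk}=x,\qquad a_k=x,\qquad a_v=(n-1)x,\qquad\text{where } x'=nx^2,\ x(0)=1 .$$

At $\tau=0$ it follows that $a'=na$, $a''=2n^2a$, and $\sigma\cdot a^l=(n-1)^l+b-1$. For $b=0$ this gives $\alpha(0)=n-2\ne0$. For $b<0$, expansion gives

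$$b^2\,\Xi=2(n-2)(b-2)(b+2n-4)\bigl((n-3)b-2n+4\bigr).$$

No factor vanishes for $-(n-2)\le b<0$. ∎

### 3.2 The flag of a trajectory

Fix $1\le m\le d-1$ and put $j=d+1-m\ge2$. Define

$$V_m=\operatorname{span}\{\lambda^{(l)}(0):0\le l<m\},\qquad W_m=V_m^\perp,\qquad U_m=P\bigl((P^{\mathsf T}V_m)^\perp\bigr)\subseteq W_m ,$$

where the derivatives are taken in $t$. Call $p$ *admissible* if $\dim P^{\mathsf T}V_m=m$ and $\dim U_m=j$. The admissible set is open. On it, $U_m\subseteq W_m$ is a continuously varying flag of dimensions $j$ and $n-m=j+\kappa$.

For any flag $U\subseteq W\subseteq\mathbb R^n$, set

$$\mathcal E(U,W)=\{E\in U\odot W:\ E_{ii}=0\text{ for all }i,\ \ E_{ik}=0\text{ for }ik\in T\}.$$

**Lemma 3.3.** *If $p$ is spanning and admissible, then*

$$\{E\in(\operatorname{col}P)\odot\mathbb R^n:\ EV_m=0\}=U_m\odot W_m. \tag{12}$$

*If $p$ is also generic and $m\ge3$, then $\mathcal K_m(p,T)=\mathcal E(U_m,W_m)$.*

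*Proof.* Let $K=\ker P^{\mathsf T}$. Admissibility gives $K\cap V_m=0$, so we can write $\mathbb R^n=V_m\oplus K\oplus K'$. We have

$$\operatorname{col}P=K^\perp,\qquad W_m=V_m^\perp,\qquad U_m=(V_m+K)^\perp .$$

In a basis adapted to the decomposition, each side of (12) consists of the symmetric bilinear forms supported on the blocks $K'\times K'$, $K\times K'$, and $K'\times K$. This proves (12).

Since $\delta M(0)=-E$, the first variation of (5) has the form

$$\delta\dot\lambda=R(t)\,\delta\lambda-\lambda^2\,(E\lambda),\qquad\delta\lambda(0)=0,$$

with $R(t)$ a smooth matrix. Also $\delta\lambda=-\lambda\int_0^t\delta s$. Hence

$$\delta s=O(t^m)\iff\delta\lambda=O(t^{m+1})\iff E\lambda=O(t^m)\iff EV_m=0 .$$

The second assertion now follows from (6), Lemma 3.2, and (12). ∎

### 3.3 Quadrics through a tree of lines

**Proposition 3.4.** *Let $j\ge2$ and $r=j+\kappa\le n$. For an open dense set of flags $U\subseteq W\subseteq\mathbb R^n$ of dimensions $j$ and $r$,*

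$$\dim\mathcal E(U,W)=\Lambda_j(T).$$

*Proof.* Let $\Omega$ be an $n\times r$ basis matrix for $W$ whose first $j$ columns span $U$, and let $w_i$ be its rows. The elements of $U\odot W$ are the matrices $\Omega Q\Omega^{\mathsf T}$, where $Q$ is a symmetric form on $\mathbb R^r$ whose restriction to $\Pi=\{0\}^j\times\mathbb R^\kappa$ is zero. So $\mathcal E(U,W)$ is isomorphic to the solution space of

$$Q|_{\Pi\times\Pi}=0,\qquad Q(w_i,w_i)=0\ \ \text{for all }i,\qquad Q(w_i,w_k)=0\ \ \text{for }ik\in T. \tag{13}$$

Projectively, the quadric $Q$ contains $\Pi$ and the line $w_iw_k$ for each tree edge.

Consider (13) over $\mathbb C$, and let $\mu$ be the least dimension of its solution space as $w$ ranges over $(\mathbb C^r)^n$. This value is attained off the zero set of a nonzero polynomial, and hence on an open dense set of real flags. It remains to prove that $\mu=\Lambda_j(T)$. We restrict to $w$ in general position, meaning that any $r$ of the $w_i$ are independent and any $j$ are independent modulo $\Pi$.

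*Lower bound.* Fix a vertex set $A$. Consider the forms that vanish on $\Pi\times\Pi$ and satisfy $Q(w_i,\cdot)=0$ for all $i\in A$. When $|A|\le j$, these are the forms on a quotient space of dimension $r-|A|$ that vanish on a subspace of dimension $\kappa$. They make up a space of dimension

$$\binom{r-|A|+1}{2}-\binom{\kappa+1}{2}=F(j-|A|). \tag{14}$$

When $|A|>j$ the space is zero, and its dimension is again $F(j-|A|)$. The only equations of (13) that remain come from the $\omega(A)$ vertices and edges of $T-A$. Thus $\mu\ge F(j-|A|)-\omega(A)$ for every $A$.

*Upper bound.* We may assume $\mu\ge1$. Let $\mathcal I$ be the constructible set of pairs $(w,Q)$ with $w$ in general position and $Q$ a nonzero solution of (13). Then $\dim\mathcal I\ge nr+\mu$. We cover $\mathcal I$ by finitely many constructible sets of dimension at most $nr+\Lambda_j(T)$.

First take the pairs with $\operatorname{rank}Q\ge3$ and a prescribed set $A=\{i:Q(w_i,\cdot)=0\}$. The vectors indexed by $A$ contribute $|A|r$ dimensions. Given these, $Q$ contributes at most $F(j-|A|)$, by (14). Now root each component of $T-A$ and choose its vectors from the root outward.

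- A root lies on the quadric, and so contributes at most $r-1$ dimensions.
- A vertex with parent $k$ lies on the quadric and on the hyperplane $Q(w_k,\cdot)=0$, which is proper because $k\notin A$. A quadric of rank at least three contains no hyperplane, so this vertex contributes at most $r-2$.

The total is at most $nr+F(j-|A|)-\omega(A)\le nr+\Lambda_j(T)$.

Next take the pairs with $\operatorname{rank}Q\le2$. Then $Q(x,x)=\ell_1(x)\ell_2(x)$ for nonzero linear forms, one of which, say $\ell_1$, vanishes on $\Pi$. Such $Q$ form a family of dimension at most $j+r-1$. Prescribe the sets

$$A_1=\{i:\ell_1(w_i)=0\},\qquad A_2=\{i:\ell_2(w_i)=0\}.$$

They cover the vertex set. Both are proper subsets, because the $w_i$ span $\mathbb C^r$. In particular $\ell_1$ and $\ell_2$ are independent. An edge from $A_1\setminus A_2$ to $A_2\setminus A_1$ would violate (13). Since $T$ is connected, $A_1$ and $A_2$ must intersect, so $|A_1|+|A_2|\ge n+1$.

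This piece of $\mathcal I$ therefore has dimension at most $nr+e$, where

$$e=(j+r-1)-(n+1)=2j+\kappa-n-2 .$$

If $e\le0$, then $e\le\Lambda_j(T)$. If $e\ge1$, take $A=\varnothing$ and substitute $n=2j+\kappa-2-e$ to get

$$\Lambda_j(T)\ge F(j)-(2n-1)=(j-2)\kappa+\tfrac12(j-3)(j-4)+2e-1\ge e .$$

Hence $\mu\le\Lambda_j(T)$. ∎

### 3.4 Nearly centered witnesses

Both $U_m$ and $W_m$ are determined by the same configuration, so we still need to show that the flow produces a flag to which Proposition 3.4 applies. We do this near the centered configurations, where $S=0$. These are equilibria, and the rank can drop there [1, Proposition 7.1], but the flags of nearby trajectories have computable limits.

**Proposition 3.5.** *Let $3\le m\le d-1$ and $j=d+1-m$. For each $T$ there is a nonempty open set of admissible configurations on which $\dim\mathcal E(U_m,W_m)=\Lambda_j(T)$.*

*Proof.* Let $\mathcal M$ be the manifold of pairs $(\mathcal Y,U)$ of mutually orthogonal subspaces of $\mathbf 1^\perp$, of dimensions $m-1$ and $j$. It is nonempty because $m-1+j=d\le n-1$. Setting $W=(\mathbb R\mathbf 1+\mathcal Y)^\perp$ identifies $\mathcal M$ with the flags $U\subseteq W\subseteq\mathbf 1^\perp$ of dimensions $j$ and $n-m$.

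*Step 1: centered configurations.* We find a nonempty open set $\mathcal O\subseteq\mathcal M$ such that each pair in $\mathcal O$ arises from a centered configuration

$$P=[\,Y\ \ z\ \ Z\,],\qquad\operatorname{col}Y=\mathcal Y,\qquad\operatorname{col}Z=U, \tag{15}$$

in which $Y^{\mathsf T}z$ is a cyclic vector for $Y^{\mathsf T}Y$. The three blocks have $m-1$, $1$, and $j$ columns. We do not require $P$ to be spanning.

Start with two rings on $\mathbb S^2$: a regular $(n-2)$-gon at height $1/(n-2)$, and two points of opposite longitudes at height $-1/2$. Let $z^*\in\mathbb R^n$ be the vector of heights and $Z^*$ the $n\times2$ matrix of horizontal coordinates. Then $\mathbf 1$, $z^*$, and the plane $\operatorname{col}Z^*$ are mutually orthogonal.

Choose $(\mathcal Y^*,U^*)\in\mathcal M$ with $z^*\in\mathcal Y^*$ and $\operatorname{col}Z^*\subseteq U^*$. Choose a basis matrix $Y^*$ for $\mathcal Y^*$ whose columns are orthogonal, have distinct lengths, and each have nonzero inner product with $z^*$. Then $Y^{*\mathsf T}z^*$ is cyclic for the diagonal matrix $Y^{*\mathsf T}Y^*$.

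For nearby pairs $(\mathcal Y,U)$, take smoothly varying basis matrices $Y_1$ and $[Z_1\ Z_2]$, with $Y_1=Y^*$ and $Z_1=Z^*$ at the base pair. For $(\eta,\theta)$ near $(0,1)$, put

$$Y=\eta Y_1,\qquad Z=[\theta Z_1\ \ \eta Z_2],\qquad z_i=\operatorname{sign}(z_i^*)\sqrt{1-\|Y_{i\bullet}\|^2-\|Z_{i\bullet}\|^2},$$

where $Y_{i\bullet}$ and $Z_{i\bullet}$ denote rows. All rows of $P$ then have unit length, and the columns of $Y$ and $Z$ sum to zero. At the base pair with $(\eta,\theta)=(0,1)$ we have $z=z^*$ and

$$\partial_\theta\sum_iz_i=-\sum_i\frac{1-(z_i^*)^2}{z_i^*}=4-(n-2)^2\ne0 .$$

The implicit function theorem solves $\sum_iz_i=0$ for $\theta$. Cyclicity of $Y_1^{\mathsf T}z$ for $Y_1^{\mathsf T}Y_1$ is an open condition, and it is unchanged when $Y_1$ is multiplied by $\eta\ne0$. Fixing a small $\eta>0$ gives $\mathcal O$.

*Step 2: each flag in $\mathcal O$ is a limit of trajectory flags.* Take $P$ as in (15), and put

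$$\Gamma=P^{\mathsf T}P,\qquad B=Y^{\mathsf T}Y,\qquad\beta=Y^{\mathsf T}z.$$

By cyclicity there is $\xi_0\in\mathbb R^{m-1}$ with

$$\beta^{\mathsf T}B^l\xi_0=0\quad(0\le l\le m-3),\qquad\beta^{\mathsf T}B^{m-2}\xi_0=1 .$$

The vectors $\xi_0,\dots,B^{m-2}\xi_0$ are independent, because their pairings with $\beta,\dots,B^{m-2}\beta$ form an antitriangular matrix with ones on the antidiagonal. Set $\xi=(\xi_0,0,0)\in\mathbb R^{d+1}$. Since $Z^{\mathsf T}Y=0$,

$$\Gamma^l\xi=(B^l\xi_0,0,0)\quad(0\le l\le m-2),\qquad\Gamma^{m-1}\xi=(B^{m-1}\xi_0,1,0). \tag{16}$$

So the first $m-1$ of these vectors span $\mathbb R^{m-1}\times\{0\}$, and all $m$ of them span $\mathbb R^m\times\{0\}$.

Two rows of $P$ are nonparallel, so $S:\mathcal C\to\mathbb R^{d+1}$ is a submersion at $P$. Choose a smooth curve $P_\varepsilon$ in $\mathcal C$ with $P_0=P$ and $S(P_\varepsilon)=\varepsilon\xi$. Because $P$ is an equilibrium, (4) gives, along the trajectory of $P_\varepsilon$,

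$$s(t)=\varepsilon Pe^{(nI-\Gamma)t}\xi+O(\varepsilon^2),$$

and this expansion can be differentiated in $t$. We have $\lambda(0)=\mathbf 1$ and $P_\varepsilon^{\mathsf T}\lambda(0)=\varepsilon\xi$. For $l\ge1$,

$$\lambda^{(l)}(0)=-\varepsilon P(nI-\Gamma)^{l-1}\xi+O(\varepsilon^2),\qquad P_\varepsilon^{\mathsf T}\lambda^{(l)}(0)=-\varepsilon\,\Gamma(nI-\Gamma)^{l-1}\xi+O(\varepsilon^2).$$

Divide the terms of order $\varepsilon$ by $\varepsilon$ and use (16). As $\varepsilon\to0$ through nonzero values,

$$V_m\to\mathbb R\mathbf 1+\mathcal Y,\qquad P_\varepsilon^{\mathsf T}V_m\to\mathbb R^m\times\{0\}.$$

On $\{0\}\times\mathbb R^j$ the matrix $P$ acts as $Z$, which is injective. Hence $P_\varepsilon$ is admissible for small $\varepsilon\ne0$, and $(U_m,W_m)\to(U,W)$.

*Step 3: some flag in $\mathcal O$ has the generic count.* Applying an invertible diagonal matrix to a flag does not change $\dim\mathcal E$, because diagonal congruence preserves zero entries.

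Choose a flag $(U,W)$ in the open dense set of Proposition 3.4, close to a member of $\mathcal O$. The orthogonal projection $v$ of $\mathbf 1$ onto $W^\perp$ is then close to $\mathbf 1$, and $\operatorname{diag}(v)W\subseteq\mathbf 1^\perp$. The rescaled flag therefore lies in $\mathcal O$, and $\dim\mathcal E=\Lambda_j(T)$ on a neighborhood of it in the full flag manifold. Step 2 gives an admissible configuration whose flag lies in that neighborhood. By continuity, the same holds for all nearby configurations. ∎

### 3.5 Completion of the rank calculation

*Proof of Theorem 3.1.* The open set in Proposition 3.5 contains a generic configuration. Lemma 3.3 gives (8) there. The nullity is constant on the generic set, so (8) holds throughout it.

We have $F(2)=2\kappa+3\le2n-1$ and $F(1)=\kappa+1\le n-1$. Hence $\Lambda_2(T)=0$, and $\nu(T)\le d-1$ by (7). For the remaining assertions we use (7), the bound $\Lambda_j(T)\ge F(j)-(2n-1)$, and the values

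$$F(d+1)=N+n,\qquad F(d)=N,\qquad F(d-1)=N-n+1 .$$

Note also that $\mathcal K_m\ne0$ whenever $(m+1)(n-1)<N$.

If $d=2$, then $F(3)=3n-3>2n-1$, so $\nu(T)=1$. Counting gives $\mathcal K_0\ne0$. By [1, Theorem 3.1], for every tree the map $(q_{ik},\,s_i+s_k)_{ik\in T}$ has rank $2n-3$ on an open dense subset of $(\mathbb S^2)^n$. With (6) this gives $\mathcal K_1=0$.

If $d=3$, then $F(3)=3n-6>2n-1$, so $\nu(T)=2$. Counting gives $\mathcal K_1\ne0$, and Lemma A.1 gives $\mathcal K_2=0$.

If $d\ge4$, then $N\ge4n-10$, since $N$ increases with $d$ for $d\le n-1$. As $n\ge9$, we get $F(d-1)\ge3n-9>2n-1$, so $\nu(T)\ge3$. Counting gives $\mathcal K_2\ne0$. Equations (7) and (8) settle the range $3\le m\le d-1$.

In each case the other values of $m$ follow because the kernels decrease. ∎

**Remark 3.6 (The size of the defect).** The term $A=\varnothing$ in (8) gives

$$\operatorname{rank}DJ_{T,m}\le(m+1)(n-1)-\frac{m(m-3)}2\qquad(3\le m\le d-1).$$

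This is the quadratic redundancy shared by all trees. The other terms count cones with singular points $w_i$, $i\in A$. Such a cone satisfies all the edge conditions at $i$, however large the degree of $i$ is.

## 4 Short-window conditioning

Fix a generic formation $u_0$ with MST $T$, and put $\nu=\nu(T)$. For a nonempty set $I$ of observation times, define

$$\Delta_I(u,v)=\sup_{t\in I}d_B\bigl(D_0(\varphi_tu),D_0(\varphi_tv)\bigr).$$

Let $I_h=\{0,h/\nu,2h/\nu,\dots,h\}$.

**Theorem 4.1 (Sharp exponent for all schedules).** *There are a chart ball $\mathcal B$ about $u_0$ and constants $c,C,h_0,\theta_0>0$ with the following properties.*

1. *There is a smooth arc $(u_\theta)_{0\le\theta\le\theta_0}$ in $\mathcal B$, starting at $u_0$, such that for all $0<h<h_0$,*

$$d_{\rm form}(u_0,u_\theta)\ge c\,\theta,\qquad\Delta_{[0,h]}(u_0,u_\theta)\le C\,\theta\,h^{\nu}.$$

2. *For all $u,v\in\mathcal B$ and $0<h<h_0$,*

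$$d_{\rm form}(u,v)\le C\,h^{-\nu}\,\Delta_{I_h}(u,v).$$

*Consequently, every schedule $I\subseteq[0,h]$ has inverse Lipschitz constant at least $(c/C)h^{-\nu}$ on $\mathcal B$, and the $\nu+1$ snapshots in $I_h$ attain this order.*

*Proof.* Choose $\mathcal B$ and $h_0\le1$ so small that the order of the pairwise distances is constant, and (3) holds, along all trajectories from $\mathcal B$ for $|t|\le h_0$. Then $H(u,t)=H(\varphi_tu)$ is smooth. The map $q\mapsto\frac12\arccos q$ is a diffeomorphism on $(-1,1)$. Thus

$$\mathcal J_m(u)=\bigl(\partial_t^lH(u,0)\bigr)_{0\le l\le m}$$

differs from $J_{T,m}$ by an invertible smooth change of target coordinates.

By Theorem 3.1 and the definition of genericity, $\mathcal J_{\nu-1}$ has constant rank less than $N$ near $u_0$. The constant rank theorem gives an arc $u_\theta$ with nonzero velocity on which $\mathcal J_{\nu-1}$ is constant. After shortening the arc, the first inequality in part 1 follows from the bi-Lipschitz property of the chart.

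The function $\partial_\theta H(u_\theta,t)$ and its first $\nu-1$ time derivatives vanish at $t=0$. By Taylor's theorem its norm is at most $C|t|^\nu$, uniformly in $\theta$. Integrating in $\theta$ and applying (3) proves part 1.

For part 2, put $\rho=h/\nu$ and consider the finite differences

$$R_h(u)=\Bigl(\rho^{-l}\sum_{k=0}^l(-1)^{l-k}\binom lk H(u,k\rho)\Bigr)_{0\le l\le\nu}.$$

The $l$th block is a weighted average of $\partial_t^lH(u,t)$ over $[0,h]$. Hence $R_h\to\mathcal J_\nu$ in $C^1$ near $u_0$. By Theorem 3.1, the matrix $D\mathcal J_\nu(u_0)$ is injective. Let $\varsigma>0$ be its least singular value, and shrink $\mathcal B$ and $h_0$ until

$$\|DR_h(u)-D\mathcal J_\nu(u_0)\|\le\varsigma/2\qquad(u\in\mathcal B,\ 0<h<h_0).$$

Shorten the arc again so that it lies in $\mathcal B$. Integration along a segment gives

$$\|R_h(u)-R_h(v)\|\ge\tfrac\varsigma2\|u-v\|.$$

By (3), the left side is at most a constant times $h^{-\nu}\Delta_{I_h}(u,v)$. This proves part 2. ∎

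**Corollary 4.2 (Recovery from inexact diagrams).** *Suppose that a formation is known to lie in $\mathcal B$. Its diagrams are observed at the times in $I$, where $I_h\subseteq I\subseteq[0,h]$ and $0<h<h_0$, each with bottleneck error at most $\varepsilon$. The least worst-case formation error of any estimator is $\Theta(\min\{1,\varepsilon h^{-\nu}\})$.*

*Proof.* Take $\theta=\min\{\theta_0,\varepsilon/(Ch^\nu)\}$. The exact diagrams of $u_0$ are possible data for both $u_0$ and $u_\theta$, so any estimator errs by at least $c\theta/2$ on one of them. Conversely, by part 2 of the theorem, any formation in $\mathcal B$ compatible with the data is within $2C\varepsilon h^{-\nu}$ of the true one. The formation metric is also bounded. ∎

**Corollary 4.3 (Number of snapshots).** *A generic formation on $\mathbb S^d$ is determined locally by at most $d$ sufficiently close, equally spaced snapshots. If $n\ge\binom d2+2$, then no $d-1$ snapshots, at any fixed times, are injective on a nonempty open set of formations.*

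*Proof.* The first assertion follows from $\nu\le d-1$. For the second, the sorted deaths at $d-1$ times define a continuous map to $\mathbb R^{(d-1)(n-1)}$, and

$$N-(d-1)(n-1)=n-\binom d2-1>0 .$$

Invariance of domain rules out injectivity on an open set. ∎

## 5 Exact exponents and examples

**Corollary 5.1 (Extremal trees).** *For every spanning tree $T$,*

$$(\sqrt d-1)^2\ \le\ d+1-g(2n-1)\ \le\ \nu(T)\ \le\ d-g(n-1)\ \le\ d-1. \tag{17}$$

*A path has $\nu=d+1-g(2n-1)$, and a star has $\nu=d-g(n-1)$. All trees have $\nu=d-1$ if and only if $n\ge3d-3$.*

*Proof.* Put $j=g(2n-1)$. The values of $F$ in Section 3.5 show that $2\le j\le d$. The inequality $F(j)\le2n-1=2\kappa+2d+1$ gives $j^2+j\le4d+2$, and so $j\le2\sqrt d$. This is the first inequality in (17). The second is the term $A=\varnothing$ in (2), and the last follows from $F(1)\le n-1$.

For the third, put $x=g(n-1)\le d$. We have $\omega(A)\ge n-|A|$ and $g(y+1)\le g(y)+1$. Every nonempty $A$ therefore satisfies

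$$|A|+g(\omega(A))\ge1+x .$$

The empty set satisfies this too, since $F(x+1)=F(x)+\kappa+x+1\le2n-1$. Equality holds when $T$ is a star and $A$ is its center.

For a path, $\omega(A)\ge2n-1-3|A|$. The increments $F(l)-F(l-1)=\kappa+l$ are at least $3$ for $l\ge3$. Hence $F(j-|A|)\le\omega(A)$ when $|A|\le j-2$. When $|A|=j-1$, we have $F(1)=n-d\le n-|A|\le\omega(A)$. For larger $A$ the value of $F$ is zero. Thus $\Lambda_j=0$, and the path attains the second inequality.

Finally, all trees have $\nu=d-1$ exactly when $j=2$. This means $F(3)=3n-3d+3>2n-1$, that is, $n\ge3d-3$. ∎

For $d=n-1$ we have $\kappa=0$ and $\nu_{\rm count}=\lceil n/2\rceil-1$, while

$$\nu_{\rm path}=n-\Bigl\lfloor\frac{\sqrt{16n-7}-1}{2}\Bigr\rfloor,\qquad \nu_{\rm star}=n-1-\Bigl\lfloor\frac{\sqrt{8n-7}-1}{2}\Bigr\rfloor .$$

In this dimension every tree is the MST on a nonempty open set of formations. To see this, take $G$ to be the identity plus a small positive multiple of the adjacency matrix of the tree. The conditioning exponent thus takes different values on different open regions of a single formation space.

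The following table evaluates the formulas for $n=100$.

| $d$ | $N$ | $\nu_{\rm count}$ | $\nu_{\rm path}$ | $\nu_{\rm star}$ |
|---:|---:|---:|---:|---:|
| 2 | 197 | 1 | 1 | 1 |
| 10 | 945 | 9 | 9 | 9 |
| 34 | 2805 | 28 | 33 | 33 |
| 70 | 4515 | 45 | 65 | 67 |
| 99 | 4950 | 49 | 81 | 86 |

## 6 Further obstructions and limitations

Observing higher homology does not remove the lower bound.

**Proposition 6.1.** *For every $n\ge9$ and $2\le d\le n-1$, there is a nonempty open set of formations at which Theorem 4.1 holds with $\nu=d+1-g(2n-1)$, even if $\Delta_I$ includes the Vietoris–Rips diagrams of all degrees.*

*Proof.* Place the points on a geodesic arc of length less than $\pi$, with all pairwise distances distinct. The MST is a path. At any scale, the link of the first vertex on the arc is a simplex or is empty. Deleting that vertex therefore preserves homology in positive degrees. By induction, all diagrams of positive degree are empty.

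Both conclusions depend only on the order of the pairwise distances. They hold for all nearby configurations in $\mathcal C$ and along their trajectories for a short time. Apply Theorem 4.1 and Corollary 5.1 at the generic ones. ∎

**Small formations.** The hypothesis $n\ge9$ cannot be replaced by $n\ge8$. For a path with $n=8$ and $d=4$, formula (2) gives $\nu=2$. The second jet then has only $21$ coordinates, while $N=22$.

**Labels.** The arc in Theorem 4.1 has a fixed labeled MST. The lower bound is therefore unchanged if the observer is told which pair of agents produces each death.

**What remains open.** The results determine the best conditioning available in a short window. They do not address long windows or global reconstruction. When $n\le\binom d2+1$, they also leave open in general the least number of snapshots that gives local injectivity. That number lies between $\nu_{\rm count}+1$ and $\nu+1$. Any shorter schedule that is injective must still obey the lower bound of order $h^{-\nu}$.

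## Appendix A. A witness on the three-sphere

Lemma 3.2 uses three derivatives, so the case $d=3$, $m=2$ needs a separate argument. The witness in [1] places one leaf off a circle containing the other vertices. Here we place two leaves off such a circle.

**Lemma A.1.** *If $d=3$ and $n\ge9$, then $\mathcal K_2(p,T)=0$ for every generic $p$ and every tree $T$.*

*Proof.* It suffices to find one spanning, collision-free configuration with $\mathcal K_2=0$. Label two leaves $0$ and $1$, put $n'=n-2$, and fix an irrational $\zeta\in(0,\frac12)$. Set

$$p_0=(1,0,0,0),\qquad p_1=(0,1,0,0),\qquad p_i=(\zeta,\,-1/n',\,u_i)\quad(i\ge2).$$

Here the $u_i\in\mathbb R^2$ are pairwise nonparallel, sum to zero, and have the common length that makes $p_i$ a unit vector. For odd $n'$, use a regular polygon. For even $n'$, use an equilateral triangle together with a generically rotated regular $(n'-3)$-gon.

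Let $x$ be the first column of $P$, and put $\rho=1+n'\zeta$. Then

$$P^{\mathsf T}\mathbf 1=(\rho,0,0,0),\qquad s=\rho x,\qquad P^{\mathsf T}x=(1+n'\zeta^2,\,-\zeta,\,0,\,0).$$

So $p$ is admissible for $m=2$, with $V_2=\operatorname{span}\{\mathbf 1,x\}$. The space $U_2$ is spanned by the last two columns of $P$, which we collect in a matrix $Z$. Writing $\mathbf e_0,\mathbf e_1$ for coordinate vectors of $\mathbb R^n$, the kernel of $P^{\mathsf T}$ contains

$$v_1=\mathbf 1-\rho\,\mathbf e_0,\qquad v_2=x+\zeta\,\mathbf e_1-\frac{1+n'\zeta^2}{\rho}\,\mathbf 1 .$$

Every $E\in\mathcal T_p$ therefore satisfies $v_1^{\mathsf T}Ev_1=v_2^{\mathsf T}Ev_2=0$.

Let $E\in\mathcal K_2$, and let $\sigma$ and $b$ be as in Lemma 3.2. By (6), $E\mathbf 1=\delta s(0)=\gamma_0\sigma$ for a scalar $\gamma_0$. Since $E_{00}=0$,

$$0=v_1^{\mathsf T}Ev_1=\gamma_0(b-2\rho\sigma_0).$$

As $\rho$ is irrational, $\gamma_0=0$.

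Equation (4) gives $\dot s=(\mathbf 1\cdot s)\mathbf 1-s^2+ns-Gs$. With $\delta s(0)=0$, it follows that $\delta\dot s(0)=-\rho Ex$. By (6) again, $Ex=\gamma_1\sigma$ for a scalar $\gamma_1$. Using $E\mathbf 1=0$ and $E_{11}=0$, we get

$$0=v_2^{\mathsf T}Ev_2=\gamma_1\Bigl(\sigma_0+\zeta\bigl(2\sigma_1+\textstyle\sum_{i\ge2}\sigma_i\bigr)\Bigr).$$

As $\zeta$ is irrational and $\sigma_0=\pm1$, this forces $\gamma_1=0$. Thus $EV_2=0$.

By (12), $E=ZX^{\mathsf T}+XZ^{\mathsf T}$ for an $n\times2$ matrix $X$ whose columns are orthogonal to $\mathbf 1$ and $x$. Let $y_i$ be the rows of $X$, and let $R$ be the quarter turn of $\mathbb R^2$. For $i\ge2$, the condition $E_{ii}=0$ gives $y_i=\theta_iRu_i$ for a scalar $\theta_i$. On an edge of the connected tree $T-\{0,1\}$,

$$0=E_{ik}=(\theta_k-\theta_i)\,u_i\cdot Ru_k .$$

Since $u_i$ and $u_k$ are nonparallel, all $\theta_i$ equal one number $\theta$.

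Subtracting $\theta ZR^{\mathsf T}$ from $X$ changes neither $E$ nor the orthogonality conditions. We may therefore assume $y_i=0$ for $i\ge2$. Orthogonality to $x$ then gives $y_0=0$, and orthogonality to $\mathbf 1$ gives $y_1=0$. Hence $E=0$. ∎

## References

[1] M. M. Bailey. Quotient geometry and persistence-stable metrics for swarm configurations. arXiv:2603.18041, version of 13 October 2026.

[2] D. Beers, H. A. Harrington, J. Leygonie, U. Lim, and L. Theran. Fibers of point cloud persistence. arXiv:2411.08201.

[3] S. J. Gortler, L. Theran, and D. P. Thurston. Generic unlabeled global rigidity. arXiv:1806.08688.

[4] S. Pineda Montoya, E. Gallego González, J. Porras Barrera, and J. H. Rúa Muñoz. When does persistence determine a diffusing signal? A Morse criterion, twin images, and finite sampling. arXiv:2612.02075.

[5] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control* 22 (1977), 728–740.

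[6] S. Watanabe and S. H. Strogatz. Constants of motion for superconducting Josephson arrays. *Physica D* 74 (1994), 197–253.

[7] M. Lipton, R. Mirollo, and S. H. Strogatz. The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry. arXiv:1907.07150.

[8] R. Hartshorne and A. Hirschowitz. Droites en position générale dans l'espace projectif. In *Algebraic Geometry (La Rábida, 1981)*, Lecture Notes in Mathematics 961, Springer, 1982.

[9] E. Carlini, M. V. Catalisano, and A. V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra* 362 (2012).

[10] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.

[11] B. Jackson and S. Tanigawa. Symmetric tensor matroids, dual rigidity matroids, and the maximality conjecture. arXiv:2503.14780.
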